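# Primal Feasible Codes for Users That Remember Only the Price

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper studies one-way allocation of a single resource when the users store nothing but the current price. Each noiseless broadcast symbol selects one of $q$ fixed maps, which the users apply to the price. The supplier, which may have memory, must bring the unused capacity down to $\epsilon$ without ever overloading the system. Let $K=PL/\epsilon$, where $P$ bounds the optimal price and $L$ is the smoothness of the dual function. Known primal feasible (PF) codes need about $K$ iterations when $\epsilon$ is built into the users' step size. We show that one fixed binary receiver can serve every accuracy, and we determine the optimal worst-case cost for three classes of maps. For additive steps it grows like $K^{q/(q-1)}$, a rate attained exactly when the steps have both signs and badly approximable ratios. For $q=2$, the golden ratio gives the best constant relative to the sum of the step sizes. For contractions the cost grows like $K\log K$, and for Lipschitz maps like $K\log\log K$. The three lower bounds hold, respectively, along a sequence of accuracies, at every accuracy, and on a density-one set of dyadic accuracies. The guarantees concern the first time an accuracy is met, since no continuous receiver makes the price converge to the optimum on every problem.

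## I. INTRODUCTION

Prices let a supplier steer many devices with one broadcast channel and one meter [2], [3]. If the devices act on every price they receive, then every iterate must respect the capacity. Magnússon, Enyioha, Li, and Fischione [1] introduced PF-codes for this purpose and proved that about $K=PL/\epsilon$ bits are necessary and sufficient for accuracy $\epsilon$. Their two schemes present a choice. The time-invariant code uses the step $\epsilon/L$, so the accuracy and, through $L$, the number of users are programmed into each device. The time-varying code converges to the optimum, but each device needs a clock and a step-size schedule. We ask whether either is necessary. *Can devices that are programmed once, and remember only the price, be led safely to every accuracy, and at what cost?*

The closest work is [1] and its sequel [4], which shows that primal feasibility limits the accuracy after $b$ bits to order $1/b$. That bound does not account for the users' memory. Related methods obtain arbitrary accuracy from diminishing steps [5], [6] or from a quantizer that is rescaled as the algorithm runs [7], [8]. In particular, the safe method of [6] uses unequal upward and downward steps, but they shrink with time. Receiver memory is studied for queueing systems in [9]. In quantized control, it is known that a fixed finite input set, for example one with incommensurable inputs, can have a dense reachable set [10], [11]. We borrow that idea. The new difficulty is that the price must approach an unknown boundary from one side, and we want the optimal time for doing so.

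### A. Contributions of This Work

We keep the resource allocation problem and the accuracy criterion of [1]. The users' update rule is fixed before $L$ and $\epsilon$ are known. Unlike in [1], the supplier may remember past measurements. We obtain the following bounds on the worst-case number of iterations, where $\eta>0$ is arbitrary.

| Users' maps | Lower bound for every such receiver | Lower bound holds for | Achieved for all large $K$ |
|---|---|---|---|
| $q$ additive steps | $\Omega(K^{q/(q-1)})$ | a sequence $K\to\infty$ | $O(K^{q/(q-1)})$ |
| $q$ contractions | $K\log_qK-O(K)$ | every $K$ | $(1+\eta)K\log_2K$, with $q=2$ |
| $q$ $\Lambda$-Lipschitz maps | $(1-\eta)\frac{K\ln\ln K}{\ln(q\Lambda)}$ | $K=2^j$, for a density-one set of $j$ | $O(K\log\log K)$, with $q=2$, $\Lambda=64$ |

To our knowledge, these are the first PF-codes with a fixed receiver that reach every accuracy, and the first superlinear lower bounds for this single-resource problem. The first row contains the user side of the time-invariant codes in [1]. For it we characterize the convergence exponent of every step set and find the optimal binary constant. The last row shows that no Lipschitz receiver retains the $O(K)$ rate at all accuracies, although the loss can be made doubly logarithmic. Throughout, encoders are deterministic, arithmetic is exact, and prices may exceed $P$.

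### B. Notation and Definitions

We write $[z]^+=\max\{z,0\}$ and $\phi=(1+\sqrt5)/2$. The distance from $z$ to the nearest integer is $\|z\|_{\mathbb Z}$. A *word* $w$ is a finite string of symbols, and $|w|$ is its length. A function is $\mu$-concave if it remains concave after adding $\mu x^2/2$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $P$ and the receiver.

## II. PROBLEM FORMULATION AND RELATED BACKGROUND

Subsection II-A recalls the problem of [1]. Subsection II-B describes the receivers and the performance measure.

### A. Resource Allocation and Dual Decomposition

A supplier with capacity $C$ serves $N$ users and wishes to solve

$$
\text{maximize }\sum_{i=1}^N U_i(x_i)\quad\text{subject to }\sum_{i=1}^Nx_i\le C,\quad x_i\in[m_i,M_i].\tag{1}
$$

At price $p\ge0$, user $i$ consumes the maximizer $x_i(p)$ of $U_i(x)-px$ on $[m_i,M_i]$. The derivative of the dual function is the unused capacity,

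$$
D'(p)=C-\sum_{i=1}^Nx_i(p).
$$

**Assumption 1.** *Each $U_i$ is differentiable and $\mu$-concave, and $U_i'(m_i)\le P$.*

**Assumption 2.** *There is $p^\star\in[0,P]$ with $D'(p^\star)=0$.*

We call such problems *admissible*. For them, $D'$ is nondecreasing and $L$-Lipschitz with $L=N/\mu$ [1]. A price is *safe* if $D'(p)\ge0$. Thus $P$ is safe. For an accuracy $0<\epsilon<PL$ we write

$$
\delta=\epsilon/L,\qquad K=P/\delta.
$$

The following fact underlies [1, Theorem 1].

**Lemma 1.** *If $p$ is safe, then $p-D'(p)/L\ge0$, and every price at or above $p-D'(p)/L$ is safe.*

*Proof.* The first claim follows from $D'(p)\le L[p-p^\star]^+$. The second follows from monotonicity and the Lipschitz bound. □

### B. Communication Model: Receivers That Store Only the Price

**Definition 1.** *A receiver with $q\ge2$ symbols is a tuple $\mathcal F=(f_0,\dots,f_{q-1})$ of maps $\mathbb R_+\to\mathbb R_+$. Starting from $p(0)=P$, the users respond to the broadcast symbol $s(t)$ by setting*

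$$
p(t+1)=f_{s(t)}(p(t)).
$$

*The receiver is additive if $f_s(p)=[p-r_s]^+$ for fixed steps $r_s\in\mathbb R$. It is $\Lambda$-Lipschitz if every $f_s$ is, and contractive if this holds with $\Lambda<1$.*

We write $f_w$ for the map obtained by reading the word $w$. An arbitrary map could hide a counter in the digits of the price, which is why we impose regularity.

**Definition 2.** *An encoder chooses $s(t)$, or stops the run, as a function of the measurements $D'(p(0)),\dots,D'(p(t))$. It may know all problem data except the utilities. A receiver and an encoder form a PF-code if every posted price is safe on every admissible problem. We denote by $T_{\mathcal F}(\epsilon)$ the least $T$ such that some PF-code with receiver $\mathcal F$ achieves $D'(p(t))\le\epsilon$ at some $t\le T$ on every admissible problem. If there is none, $T_{\mathcal F}(\epsilon)=\infty$.*

The encoder may depend on $\epsilon$ in our lower bounds. The encoders we construct do not, and a supplier that is content with the current accuracy can simply stop. The next result, proved in the Appendix, explains why we measure the first time an accuracy is met.

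**Proposition 1.** *For every continuous receiver there is an admissible problem on which no sequence of symbols makes $p(t)$ equal, or converge to, a dual optimal solution.*

## III. WHAT DOES FORGETTING COST? STAIRCASES AND LOWER BOUNDS

Subsection III-A reduces the design of PF-codes to finding words that lower the price by a small amount. Subsection III-B shows that most of these words must be long.

### A. Staircases

The hard problems are adapted from [1, Example 2].

**Example 1.** *Let $0<\delta'<P$ and $\alpha\in[\delta',P]$. Problem $\Pi_\alpha$ has $C=L\delta'$, $[m_i,M_i]=[0,P/\mu]$, and $U_i(x)=\alpha x-\mu x^2/2$. Then*

$$
D'(p)=L\delta'-L[\alpha-p]^+ .
$$

*The problem is admissible, and its unique dual optimum is $\alpha-\delta'$. At prices $p\ge\alpha$ nobody consumes, so the measurement does not reveal $\alpha$.*

These problems force a PF-code to lower its record price by at most $\delta$ at a time. The proof is in the Appendix.

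**Lemma 2 (Staircase).** *If $T_{\mathcal F}(\epsilon)<\infty$, then there are prices $P=y_0>y_1>\dots>y_n$ and nonempty words $w_1,\dots,w_n$ such that*

$$
f_{w_i}(y_{i-1})=y_i,\qquad d_i:=y_{i-1}-y_i\le\delta,\qquad 0<y_n\le\delta,\qquad\sum_i|w_i|\le T_{\mathcal F}(\epsilon).
$$

*While $w_i$ is read from $y_{i-1}$, all prices before the last are at least $y_{i-1}$.*

Two features of our model are therefore unavoidable. First, prices above $P$ are needed. Otherwise Lemma 2 gives $f_s(P)\in[P-\delta,P)$ for some $s$, which fails for small $\delta$. Second, an additive receiver needs more than a fixed quantizer of the current measurement. Such a quantizer repeats one step on Example 1, and that step would have to lie in $(0,\delta']$.

Conversely, short words with small drops yield a code.

**Lemma 3.** *Let $\nu:(0,P]\to\mathbb R_+$ be nondecreasing. Suppose that whenever $0<h\le x\le P$ and $\nu(h)>0$, there is a nonempty word $w$ that, read from $x$, visits only prices at least $x-h$ and satisfies $f_w(x)\le x-\nu(h)|w|$. Then a single PF-code reaches every accuracy $\epsilon$ with $\nu(\delta)>0$ within $P/\nu(\delta)$ iterations.*

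*Proof.* At a safe price $x\le P$, the encoder computes $h=D'(x)/L$, which lies in $[0,x]$ by Lemma 1. It stops if $h=0$ or $\nu(h)=0$. Otherwise it sends the corresponding word and repeats. All prices are safe by Lemma 1. Each word begun while $h>\delta$ lowers the price by at least $\nu(\delta)|w|$, and these decreases total at most $P$. □

### B. Lower Bounds for Contractive and Lipschitz Receivers

A contractive word produces a small drop only near its fixed point, so many words are needed at each accuracy. A Lipschitz word can produce a small drop everywhere, but it cannot do so on many scales at once.

**Theorem 1 (Lower Bounds).** *Let $\mathcal F$ have $q$ symbols.*

*i) If $\mathcal F$ is contractive, then $T_{\mathcal F}(\epsilon)\ge K\log_qK-O(K)$.*

*ii) If $\mathcal F$ is $\Lambda$-Lipschitz with $\Lambda\ge1$, and $\eta>0$, then*

$$
T_{\mathcal F}(\epsilon)\ge(1-\eta)\frac{K\ln\ln K}{\ln(q\Lambda)}\qquad\text{at }K=2^j
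$$

*for all but $o(J)$ of the indices $j\le J$, as $J\to\infty$.*

*Proof.* Put $G_w(y)=y-f_w(y)$. There are at most $2q^k$ nonempty words of length at most $k$.

i) Let $\lambda<1$ be the Lipschitz constant and $c=1+1/(1-\lambda)$. Assume $T_{\mathcal F}(\epsilon)<\infty$ and take a staircase. For nonempty $w$ and $y\ge y'$ we have $G_w(y)-G_w(y')\ge(1-\lambda)(y-y')$. Hence the steps that use $w$ all start in an interval of length $\delta/(1-\lambda)$. Since the intervals $(y_i,y_{i-1}]$ are disjoint, the total drop of these steps is at most $c\delta$.

The whole staircase drops by at least $(K-1)\delta$, and each step drops by at most $\delta$. So at least $K-1-2cq^k$ steps have $|w_i|>k$. Summing over $0\le k<m=\lfloor\log_qK\rfloor$ gives

$$
T_{\mathcal F}(\epsilon)\ge m(K-1)-2cK .
$$

ii) It suffices to prove the bound with $1-3\eta$ for $\eta<1/3$. Let $J$ be large, and set

$$
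k=\left\lfloor\frac{(1-\eta)\ln J}{\ln(q\Lambda)}\right\rfloor,\qquad\delta_j=P2^{-j},\qquad T_j=T_{\mathcal F}(L\delta_j).
$$

Indices with $T_j=\infty$ satisfy the claim. For each other $j\le J$, take a staircase. Call a step *fast* if $|w_i|\le k$ and $d_i\ge\delta_j/k$, and let $A_j$ be the total drop of the fast steps. Every other step has $|w_i|\ge kd_i/\delta_j$. Therefore

$$
T_j\ge k\,(P-\delta_j-A_j)/\delta_j.\tag{2}
$$

For $1\le|w|\le k$, define

$$
E_{w,j}=\{y\in[0,P]:\ \delta_j/(2k)\le G_w(y)\le2\delta_j\}.
$$

The function $G_w$ is $2\Lambda^k$-Lipschitz, and $G_{w_i}(y_{i-1})=d_i$. So for a fast step, the interval $[y_{i-1}-d_i/(4\Lambda^k),\,y_{i-1}]$ lies in $E_{w_i,j}$. For fixed $j$ these intervals are disjoint, whence $A_j\le4\Lambda^k\sum_w\operatorname{vol}(E_{w,j})$.

For fixed $w$, a point $y$ belongs to $E_{w,j}$ only if $G_w(y)/2\le\delta_j\le2kG_w(y)$. This holds for at most $\log_2(8k)$ indices $j$. It follows that

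$$
\sum_{j}A_j\le8P(q\Lambda)^k\log_2(8k)\le8PJ^{1-\eta}\log_2(8k)=o(J).
$$

Thus $A_j\le\eta P$ for all but $o(J)$ indices. For those indices (2) gives $T_j\ge k((1-\eta)2^j-1)$. The claim follows, after discarding finitely many $j$, from $\ln\ln2^j\le\ln J$ and $(1-\eta)^2>1-3\eta$. □

**Remark 1.** Both bounds survive if the users also run a finite automaton on the symbols and choose $f_s$ according to its state. With $Z$ states, we label each step by its initial state and its word, and replace $2q^k$ by $2Zq^k$.

A second *real* register does remove the loss, by rescaling as in [7]. Start with $\gamma=P$. Subtract $\gamma$ from the price when $D'(p)\ge L\gamma$, and halve $\gamma$ otherwise. While $D'(p)>\epsilon$ we have $\gamma>\delta/2$, so $2K+\log_2K+1$ bits suffice.

## IV. PF-CODES THAT SERVE EVERY ACCURACY

Subsection IV-A analyzes all additive receivers. Subsections IV-B and IV-C construct receivers that match the two parts of Theorem 1.

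### A. Coding scheme 1: Additive Receivers

For steps $\mathbf r=(r_0,\dots,r_{q-1})$, define the *speed*

$$
v(\delta)=\max\left\{\frac{\mathbf n\cdot\mathbf r}{\|\mathbf n\|_1}:\ \mathbf n\in\mathbb Z_{\ge0}^q,\ 0<\mathbf n\cdot\mathbf r\le\delta\right\},
$$

with $v(\delta)=0$ if the set is empty. Otherwise the maximum exists, since the ratio is at most $\delta/\|\mathbf n\|_1$.

**Proposition 2.** *Every additive receiver satisfies*

$$
\frac{P-\delta}{v(\delta)}\le T_{\mathcal F}(\epsilon)\le\frac P{v(\delta)}.\tag{3}
$$

*Proof.* In a staircase all prices are positive, so the projection is inactive and $d_i\le v(\delta)|w_i|$. Summing gives the lower bound. For the upper bound, take a maximizer $\mathbf n$ for $v(h)$ and send each symbol $s$ exactly $n_s$ times, with the price-raising symbols first. The price rises and then falls to $x-\mathbf n\cdot\mathbf r\ge x-h$. Apply Lemma 3 with $\nu=v$. □

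Unless the steps have both signs, $v(\delta)=0$ for small $\delta$. We therefore assume that they do, with $r_0>0$. For integers $u\ge1$, let

$$
\psi(u)=\max_s\|u\,r_s/r_0\|_{\mathbb Z}.
$$

The ratios of the steps are *badly approximable* if $\inf_uu^{1/(q-1)}\psi(u)>0$. We use three classical results.

- *Dirichlet's theorem* [12, Ch. I]: $\psi(u)\le u^{-1/(q-1)}$ for infinitely many $u$.
- *Algebraic vectors* [12, Ch. V]: if the $q$ numbers $r_s/r_0$ form a basis of a real number field of degree $q$, then the ratios are badly approximable.
- *Khinchin's flatness theorem* [13]: there is $W=W(q)\ge1$ such that every convex body $\mathcal B\subset\mathbb R^q$ without integer points has width $\max_{\mathcal B}\mathbf z\cdot\mathbf n-\min_{\mathcal B}\mathbf z\cdot\mathbf n\le W$ for some nonzero $\mathbf z\in\mathbb Z^q$.

**Theorem 2.** *Let $\mathcal F$ be additive, with steps of both signs.*

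*i) For every $\tau>0$, we have $T_{\mathcal F}(\epsilon)=O(K^{1+\tau})$ as $K\to\infty$ if and only if $\inf_uu^\tau\psi(u)>0$.*

*ii) The quantity $\limsup_{K\to\infty}T_{\mathcal F}(\epsilon)/K^{q/(q-1)}$ is always positive. It is finite if and only if the ratios are badly approximable, as they are for $\mathbf r=(1,-2^{1/q},\dots,-2^{(q-1)/q})$.*

*Proof.* Choose the unit of price so that $r_0=1$, and consider $\delta=1/(2u)$. If $\mathbf n\in\mathbb Z^q_{\ge0}$ and $0<\mathbf n\cdot\mathbf r\le\delta$, then

$$
u\,\mathbf n\cdot\mathbf r=\|u\,\mathbf n\cdot\mathbf r\|_{\mathbb Z}\le\|\mathbf n\|_1\psi(u).
$$

Hence $v(\delta)\le\psi(u)/u$, and (3) gives

$$
T_{\mathcal F}(\epsilon)\ge(P-\delta)\,u/\psi(u)\qquad\text{at }K=2uP.\tag{4}
$$

If $\psi$ vanishes at some $u$, it vanishes at all multiples of $u$, and $T_{\mathcal F}(\epsilon)=\infty$ for small $\epsilon$. So (4) proves the "only if" part of i).

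For the converse we use a transference argument. Suppose that $\psi(u)\ge\kappa u^{-\tau}$ for all $u$, with $\kappa>0$, and let $\delta\le1$. Since the steps have both signs, there is $\mathbf c\in\mathbb R^q$ with $\mathbf c\cdot\mathbf r=0$ and all entries at least $\|\mathbf r\|_1$. Put $H=W\max\{1,\kappa^{-1}(2W/\delta)^\tau\}$ and

$$
\mathcal B=\{\mathbf n\in\mathbb R^q:\ |n_s-Hc_s|\le H\text{ for }s\ge1,\quad\delta/2\le\mathbf n\cdot\mathbf r\le\delta\}.
$$

On $\mathcal B$ we have $|n_0-Hc_0|\le\delta+H\sum_{s\ge1}|r_s|\le H\|\mathbf r\|_1$. Thus $0\le n_s\le2Hc_s$ for every $s$.

Since $\mathbf z\cdot\mathbf n=z_0(\mathbf n\cdot\mathbf r)+\sum_{s\ge1}(z_s-z_0r_s)n_s$, the width of $\mathcal B$ in a nonzero integer direction $\mathbf z$ is

$$
|z_0|\,\delta/2+2H\sum_{s\ge1}|z_s-z_0r_s|.
$$

If $z_0=0$, this is at least $2H>W$. If $|z_0|>2W/\delta$, the first term exceeds $W$. In the remaining case it is at least $2H\psi(|z_0|)\ge2H\kappa(\delta/2W)^\tau\ge2W$. By the flatness theorem, $\mathcal B$ contains an integer point. Therefore

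$$
v(\delta)\ge\frac{\delta}{4H\|\mathbf c\|_1}=\Omega(\delta^{1+\tau}),
$$

and (3) completes i).

In ii), positivity follows from (4) and Dirichlet's theorem, and the criterion for finiteness is i). The example is, up to signs, the power basis of $\mathbb Q(2^{1/q})$. □

A small $\psi(u)$ means that the steps lie close to a uniform grid. A good additive receiver must therefore stay far from every uniform quantizer. For one bit per iteration we can identify the best choice, in the spirit of Hurwitz's theorem.

**Theorem 3 (Golden Ratio).** *Let $\mathbf r=(a,-b)$ with $a,b>0$, and define*

$$
c^\star=\limsup_{K\to\infty}\frac P{a+b}\cdot\frac{T_{\mathcal F}(\epsilon)}{K^2}.
$$

*If $a/(a+b)$ is irrational and its continued fraction ends in an infinite string of ones, as for $a/b=\phi$, then $c^\star=\phi^4/\sqrt5\approx3.065$. Otherwise $c^\star\ge28/9\approx3.111$.*

*Proof.* Choose units with $a+b=1$. By (3), $c^\star=\limsup_{\delta\to0}\delta^2/v(\delta)$. This is infinite for rational $a$, so let $a=[0;g_1,g_2,\dots]$ be irrational. A word of length $k$ with $n$ upward steps has net drop $ka-n$. For $\delta<1$, it follows that $v(\delta)$ is the maximum of $(ka-n)/k$ over integers $k\ge1$ and $n$ with $0<ka-n\le\delta$.

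Let $n_m/k_m$ be the convergents, and put

$$
e_m=|k_ma-n_m|,\qquad\alpha_m=[g_{m+1};g_{m+2},\dots],\qquad\beta_m=[0;g_m,\dots,g_1].
$$

Consecutive vectors $(k_m,n_m)$ form a basis of $\mathbb Z^2$, and we have the standard identities [14]

$$
k_ma-n_m=(-1)^me_m,\quad e_{m-2}=g_me_{m-1}+e_m,\quad\frac{e_{m-1}}{e_m}=\alpha_m,\quad k_me_m=\frac1{\alpha_m+\beta_m}.
$$

We claim that, for even $m\ge2$,

$$
v(\delta)=e_m/k_m\qquad\text{whenever }e_m\le\delta<e_m+e_{m-1}.\tag{5}
$$

The pair $(k_m,n_m)$ attains this value. Write any competing pair as $A(k_m,n_m)+B(k_{m-1},n_{m-1})$ with integers $A,B$. Its drop is $Ae_m-Be_{m-1}$. If $B<0$, then $k\ge1$ forces $A\ge1$, and the drop exceeds $\delta$. If $B\ge0$, a positive drop forces $A\ge1$, and the ratio is at most $e_m/k_m$. This proves (5).

The supremum of $\delta^2/v(\delta)$ over the interval in (5) is $\Phi(\alpha_m,\beta_m)$, where

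$$
\Phi(\alpha,\beta)=\frac{(1+\alpha)^2}{\alpha+\beta}.
$$

If $g_m=1$ eventually, then $e_m+e_{m-1}=e_{m-2}$ for large $m$, and the intervals in (5) cover all small $\delta$. Hence $c^\star=\Phi(\phi,1/\phi)=\phi^4/\sqrt5$.

Otherwise we use $c^\star\ge\limsup_{m\text{ even}}\Phi(\alpha_m,\beta_m)$. For $\alpha\ge1$ and $\beta\ge0$, the function $\Phi$ increases in $\alpha$ and decreases in $\beta$. Recall that $\beta_m=1/(g_m+\beta_{m-1})\le1$. One of four cases occurs, and each gives a bound for infinitely many even $m$.

1. Infinitely many odd-indexed quotients are at least 3. Then $\Phi\ge\Phi(3,1)=4$.
2. The odd-indexed quotients have limit superior 2. Then eventually $\beta_{m-1}\ge1/3$ and $\beta_m\le3/4$, so $\Phi\ge\Phi(2,3/4)=36/11$.
3. The odd-indexed quotients are eventually 1, so that $\beta_{m-1}\ge1/2$, and infinitely many even-indexed ones are at least 3. Then $\Phi\ge\Phi(1,2/7)=28/9$.
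4. The odd-indexed quotients are eventually 1, and the even-indexed ones have limit superior 2. Then eventually $\alpha_m\ge4/3$, so $\Phi\ge\Phi(4/3,2/5)=245/78$.

All four values are at least $28/9$. □

The supplier does not need to compute any continued fraction. One stored number is enough, as we prove in the Appendix.

**Proposition 3.** *For $\mathbf r=(a,-b)$, let the supplier maintain*

$$
\ell(t)=\min_{t'\le t}\{p(t')-D'(p(t'))/L\}
$$

*and send the downward step exactly when $p(t)-a\ge\ell(t)$. This is a PF-code, and it attains the upper bound in (3) for every $\epsilon$.*

**Remark 2.** The exceptional indices in Theorem 1-ii) cannot be removed. Additive receivers are 1-Lipschitz. In the notation above, taking $\delta=e_m$ with $m$ even gives $T_{\mathcal F}(\epsilon)\le k_mK$, where $K\ge Pk_{m+1}$. If the quotients grow fast enough, this is $o(K\ln\ln K)$ along the sequence. By monotonicity in $\epsilon$, the same holds along a sequence of dyadic $K$.

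### B. Coding scheme 2: Leaky Receivers

For $1/2<\lambda<1$, consider the contractive receiver

$$
f_0(p)=\lambda p,\qquad f_1(p)=\lambda p+(1-\lambda)B,\qquad B=\frac{2\lambda P}{2\lambda-1}.\tag{6}
$$

Reading a word evaluates an expansion in base $1/\lambda$. Beta-encoders use the redundancy of such expansions to tolerate imperfect hardware [15]. We use it to keep every intermediate price safe.

**Theorem 4.** *For $0<\eta<1/2$ and $m=\lceil\log_{1/\lambda}(B/P)\rceil$, the receiver (6) satisfies*

$$
T_{\mathcal F}(\epsilon)\le\frac K{1-2\eta}\left(m+\left\lceil\log_{1/\lambda}\frac{BK}{\eta P}\right\rceil\right).
$$

*Proof.* Let $0<h\le x\le P$ and $k=\lceil\log_{1/\lambda}(B/(\eta h))\rceil$. Starting from the target $z_0=x-h+\eta h$, we construct a path backwards. Set $s_j=0$ if $z_j\le\lambda B$ and $s_j=1$ otherwise, and define $z_{j+1}$ by $f_{s_j}(z_{j+1})=z_j$. All $z_j$ lie in $(0,B]$. If $s_j=0$, then $z_{j+1}>z_j$. If $s_j=1$, then $z_{j+1}>(2\lambda-1)B/\lambda=2P$. So once the sequence exceeds $2P$, it stays above $2P$.

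From $x$, send $m$ ones, followed by $s_{k-1},\dots,s_0$. The initial ones raise the price to some $x'\in[B-P,B]$. When $j\le k$ symbols remain, the price is

$$
z_j+\lambda^{k-j}(x'-z_k),\qquad\text{where }-P\le x'-z_k\le B.
$$

Since $\lambda^kB\le\eta h$, the final price lies in $[x-h,\ x-(1-2\eta)h]$.

If $z_j>2P$, the corresponding price exceeds $P$. If $z_j\le2P$, then $z_i\le2P\le\lambda B$ for all $i\le j$, where the last inequality is equivalent to $(1-\lambda)^2\ge0$. All remaining symbols are then zeros, and the price decreases to its final value. In both cases the price is at least $x-h$. Apply Lemma 3 with $\nu(h)=(1-2\eta)h/(m+k)$. □

By taking $\lambda$ near $1/2$ and $\eta$ small, we approach the binary lower bound $K\log_2K$ of Theorem 1-i), including its constant. The price ceiling $B$ grows as we do so.

### C. Coding scheme 3: Lipschitz Receivers

The leaky code retransmits the whole price at each step of the staircase. The next receiver needs only the exponent of the step size. It carries the price into a region above $P$, reads the exponent there in a self-delimiting binary format, and carries the price back.

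**Theorem 5.** *There is a binary 64-Lipschitz receiver, with prices in $[0,4P]$, such that*

$$
T_{\mathcal F}(\epsilon)\le8K\log_2(\log_2K+2)+6K.
$$

*Proof.* Choose units with $P=1$. For $x\in[0,1]$ and integers $k\ge1$ and $0\le n<2^k$, define

$$
R(k,n,x)=3+2^{-k}+4^{-k-2}(2n+x),\qquad S(k,x)=3-2^{-k}+4^{-k-2}x,
$$

and put $S(0,x)=x$. We call $k$ the *level*. Letting $x$ vary gives a *cell*. The $R$-cells of one level form a *zone*, and each $S$-cell is its own zone. The cells are disjoint, and on their union we define the maps as follows.

| Price | Symbol | New price |
|---|---|---|
| $S(0,x)$ | $s$ | $R(1,s,x)$ |
| $R(k,n,x)$, $k$ even | $s$ | $R(k+1,2n+s,x)$ |
| $R(k,n,x)$, $k$ odd | $0$ | $R(k+1,n,x)$ |
| $R(k,n,x)$, $k$ odd | $1$ | $S(k,[x-2^{-n}]^+)$ |
| $S(k,x)$, $k\ge1$ | $s$ | $S(k-1,x)$ |

We first bound the factor by which each $f_s$ expands the distance between two points.

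- *Same cell.* The factor is at most 64, the value attained by $S(1,x)\mapsto x$.
- *Cells $n\ne n'$ of one zone.* The points are at least $4^{-k-2}|n-n'|$ apart. Their images are at most $4^{-k-3}(4|n-n'|+1)$ apart. The factor is at most 2.
- *Different zones.* The distance from 3 of a point of level $k\ge1$ lies in $[\frac78 2^{-k},\frac98 2^{-k}]$, and that of a point of level 0 lies in $[2,3]$. If $k$ is the smaller of the two levels, the points are thus at least $2^{-k}/4$ apart. A symbol changes the level by at most one, so both images are within $6\cdot2^{-k}$ of 3. The factor is at most 48.

A real Lipschitz function on a subset of a metric space extends with the same constant [16]. We extend each $f_s$ to $\mathbb R_+$ and truncate it to $[0,4]$.

Now let $0<h\le x\le1$ and $n=\lceil\log_2(1/h)\rceil$, so that $h/2<2^{-n}\le h$. Write $n$ with $m$ binary digits, where $1\le m\le\log_2(n+1)+1$. Send these digits, most significant first, with a zero between consecutive digits and a one after the last. These $2m$ symbols take $x$ to $S(2m-1,x-2^{-n})$. Any further $2m-1$ symbols lead to $x-2^{-n}$. All intermediate prices exceed 1. The word has length $4m-1$, so Lemma 3 applies with

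$$
\nu(h)=\frac h{8\log_2(\log_2(1/h)+2)+6}.\qquad\square
$$

Theorems 1-ii) and 5 identify $K\log\log K$ as the optimal order for Lipschitz receivers. We have not determined the best constant as a function of $\Lambda$.

## V. NUMERICAL EXAMPLE

We evaluate the bounds for the parameters used in [1], namely $N=40$, $\mu=1$, and $P=15$. The entries below are worst-case upper bounds computed from the formulas and rounded up; they are not simulations. The golden receiver has $a=1/8$ and $b=a/\phi$. The leaky receiver has $\lambda=2/3$, and we use $\eta=0.1$.

| Receiver | $\epsilon=5$ | $\epsilon=1$ | $\epsilon=0.5$ | $\epsilon=0.1$ |
|---|---|---|---|---|
| [1], reprogrammed for each $\epsilon$ | 120 | 600 | 1200 | 6000 |
| [1], step fixed at $1/8$ | 120 | $\infty$ | $\infty$ | $\infty$ |
| Golden, by (3) and (5) | 120 | $4.2\cdot10^3$ | $2.8\cdot10^4$ | $1.4\cdot10^6$ |
| Leaky, Theorem 4 | $3.8\cdot10^3$ | $2.2\cdot10^4$ | $4.7\cdot10^4$ | $2.7\cdot10^5$ |
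| Lipschitz, Theorem 5 | $3.8\cdot10^3$ | $2.1\cdot10^4$ | $4.2\cdot10^4$ | $2.3\cdot10^5$ |

The golden receiver differs from the second row only in that its idle symbol raises the price by $a/\phi$. This change keeps the bound at the design accuracy and makes every finer accuracy reachable.

## APPENDIX

*Proof of Proposition 1.* Let $\mathcal X$ be the union of the countable set $\{f_w(P)\}$, including the empty word, and the boundaries in $\mathbb R_+$ of the closed sets $\{p:f_s(p)=p\}$. These boundaries are nowhere dense, so $\mathcal X$ is meagre.

Suppose that $p(t)\to\bar p$. If the sequence is eventually constant, then $\bar p\in\mathcal X$. Otherwise some symbol $s$ changes the price infinitely often. By continuity, $f_s(\bar p)=\bar p$, and $\bar p$ is a limit of points that $f_s$ moves. Again $\bar p\in\mathcal X$. By Baire's theorem, we can choose $\alpha$ in Example 1 so that the unique optimum $\alpha-\delta'$ is not in $\mathcal X$. ∎

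*Proof of Lemma 2.* Fix an encoder that attains $T=T_{\mathcal F}(\epsilon)$, and let $\delta<\delta'<P$. Run it on $\Pi_{\delta'}$, where $D'(p)=L\min\{p,\delta'\}$. It posts a price at most $\delta$ within $T$ iterations. Keep the symbols up to the first such price. Let $y_0>\dots>y_n$ be the successive strict record lows, and let $w_i$ be the word sent between $y_{i-1}$ and $y_i$.

We claim that $d_i\le\delta'$. This is clear if $y_{i-1}\le\delta'$. Otherwise take $\alpha=y_{i-1}$. All prices posted before $y_i$ are at least $\alpha$, and there $\Pi_{\delta'}$ and $\Pi_\alpha$ give the same measurements. The two problems also have the same known data. So the encoder posts $y_i$ on $\Pi_\alpha$, and safety requires $y_i\ge\alpha-\delta'$.

There are finitely many words of length at most $T$. One of them therefore occurs for a sequence $\delta'\downarrow\delta$, and its staircase has $d_i\le\delta$ for all $i$. Finally, $y_{n-1}>\delta$ gives $y_n>0$. ∎

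*Proof of Proposition 3.* If the prices up to time $t$ are safe, then $0\le\ell(t)\le p(t)$, and every price at least $\ell(t)$ is safe by Lemma 1. The rule ensures $p(t+1)\ge\ell(t)$. By induction, the code is PF.

Let $\tilde p(t)$ and $\tilde\ell(t)$ be the corresponding sequences for the encoder of Proposition 2, run on the same problem. By its construction, $\tilde p(t+1)\ge\tilde\ell(t)$. Neither run uses the projection, so $\tilde p(t)-p(t)$ is an integer multiple of $a+b$.

We show by induction that $p(t)\le\tilde p(t)$. Suppose this holds up to time $t$. Then $\ell(t)\le\tilde\ell(t)$, because $p-D'(p)/L$ is nondecreasing. If $p(t)<\tilde p(t)$, then

$$
p(t+1)\le p(t)+b\le\tilde p(t)-a\le\tilde p(t+1).
$$

If $p(t)=\tilde p(t)$ and $\tilde p$ steps down, then $p(t)-a\ge\tilde\ell(t)\ge\ell(t)$, so $p$ steps down too. If instead $\tilde p$ steps up, the inequality is immediate. Hence $D'(p(t))\le D'(\tilde p(t))$ throughout the second run, which gives the bound. ∎

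## REFERENCES

[1] S. Magnússon, C. Enyioha, N. Li, and C. Fischione, "Practical coding schemes for bandwidth limited one-way communication resource allocation," in *IEEE Conference on Decision and Control*, 2016.

[2] S. Low and D. Lapsley, "Optimization flow control. I. Basic algorithm and convergence," *IEEE/ACM Transactions on Networking*, vol. 7, no. 6, 1999.

[3] S. Magnússon, C. Enyioha, K. Heal, N. Li, C. Fischione, and V. Tarokh, "Distributed resource allocation using one-way communication with applications to power networks," arXiv:1601.07090, 2016.

[4] S. Magnússon, C. Enyioha, N. Li, C. Fischione, and V. Tarokh, "Communication complexity of dual decomposition methods for distributed resource allocation optimization," *IEEE Journal of Selected Topics in Signal Processing*, vol. 12, no. 4, 2018.

[5] S. Magnússon, C. Enyioha, N. Li, C. Fischione, and V. Tarokh, "Convergence of limited communications gradient methods," arXiv:1603.00316, 2016.

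[6] B. Turan and M. Alizadeh, "Safe dual gradient method for network utility maximization problems," arXiv:2208.04446, 2022.

[7] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Transactions on Automatic Control*, vol. 45, no. 7, 2000.

[8] E. Nekouei, T. Alpcan, G. Nair, and R. Evans, "Convergence analysis of quantized primal-dual algorithm in network utility maximization problems," arXiv:1604.00723, 2016.

[9] K. Xu and Y. Zhong, "Information and memory in dynamic resource allocation," arXiv:1904.08365, 2019.

[10] A. Bicchi, A. Marigo, and B. Piccoli, "On the reachability of quantized control systems," *IEEE Transactions on Automatic Control*, vol. 47, no. 4, 2002.

[11] Y. Chitour and B. Piccoli, "Controllability for discrete systems with a finite control set," *Mathematics of Control, Signals and Systems*, vol. 14, 2001.

[12] J. W. S. Cassels, *An Introduction to Diophantine Approximation*. Cambridge University Press, 1957.

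[13] R. Kannan and L. Lovász, "Covering minima and lattice-point-free convex bodies," *Annals of Mathematics*, vol. 128, 1988.

[14] A. Ya. Khinchin, *Continued Fractions*. University of Chicago Press, 1964.

[15] I. Daubechies, C. S. Güntürk, Y. Wang, and Ö. Yılmaz, "The golden ratio encoder," arXiv:0809.1257, 2008.

[16] E. J. McShane, "Extension of range of functions," *Bulletin of the American Mathematical Society*, vol. 40, 1934.
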